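\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{Solving full street simplified three player Kuhn poker by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Billingham's simplification of full street, three player Kuhn poker, in which the lowest card may neither bet nor call, and the removal of dominated actions leaves eleven betting frequencies. Billingham found all equilibrium solutions of this game, for every pot size $P\geq2$, by running a computer algebra system on 4374 combinations of equations and inequalities. We give a short proof of the same classification that needs no computer. It rests on two facts about any equilibrium: Player~1 never opens the betting unless Player~2 always bets with the best card when checked to, and Player~2's bluffing frequency is $2/(P+1)$ times her value betting frequency. These reduce the problem to two small systems that can be solved directly. We also use a standard volume argument to confirm Billingham's numerical finding that no equilibrium is asymptotically stable in his differential equation model of repeated play.
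\end{abstract}

\section{Introduction}\label{sec_intro}
In \cite{Full}, Billingham introduced a version of three player Kuhn poker in which the holder of the weakest card can only check or fold, and determined its equilibria for all pot sizes $P\geq2$. There are ten families of solutions, with additional ones at $P=2$, $3$, $7/2$ and $5$, and three families coexist on each of three intervals of $P$. The proof makes a few eliminations by hand and then has Mathematica examine the remaining 4374 cases. The solutions were later reproduced by numerical continuation in \cite{Ncards}. For the unsimplified game with $P=3$, a family of equilibria was derived in \cite{SGS}, and equilibria have been computed by quadratic programming in \cite{Ganz1,Ganz2}. The one-third street game is solved in \cite{Third}. We know of no earlier proof of the classification in \cite{Full} that avoids the machine search.

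In this paper we give such a proof. The classification, the names of the frequencies and the numbering of the solutions are Billingham's, and our Lemma~\ref{lem_between} is a uniform version of his preliminary eliminations, proved again here. The use of behavioural frequencies to solve a three player poker game goes back to Nash and Shapley \cite{NS}. What we add is a direct proof of two properties of every equilibrium, Lemmas~\ref{lem_order} and~\ref{lem_ratio}. Both can be seen in the finished list of solutions, but proving them first makes the search unnecessary.

Section~\ref{sec_rules} defines the game. Section~\ref{sec_eq} obtains the equilibrium conditions from the rules and solves them, without appeal to any earlier result. Section~\ref{sec_ode}, which is not needed for the classification, deals briefly with stability under repeated play.

\section{The simplified game}\label{sec_rules}
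Three players each receive one card from the deck A $>$ K $>$ Q $>$ J, all 24 deals being equally likely, and compete for a pot of $P\geq2$ units. Players 1, 2 and 3 in turn may check or bet one unit. As soon as somebody bets, the other two, in cyclic order, either call one unit or fold. The highest card that has not been folded takes the pot and all the bets.

A player with J never bets or calls. As in \cite{Full}, we also remove dominated actions: A always calls, Q never calls, K neither opens the betting nor calls after another player has called, and Player~3 always bets A after two checks. Player $i$ is left to choose the probability
\begin{itemize}
\item $a_i$ of betting with A (value betting), where $a_3=1$,
\item $b_i$ of betting with Q (bluffing),
\item $c_i$ of calling with K immediately after a bet,
\item $d_i$ of calling with K after a bet and a fold.
\end{itemize}
Throughout, an \emph{equilibrium} is a Nash equilibrium of this game, whose strategy profiles are the choices of these eleven frequencies in $[0,1]$.

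\section{Equilibrium solutions}\label{sec_eq}
Write $n=P+1$, rescale the bluffing frequencies as $x_i=nb_i/2$, and put
\begin{align*}
s_1&=n(c_2+d_3), & s_2&=n(c_3+d_1), & s_3&=n(c_1+d_2),\\
t_1&=2P-4, & t_2&=2P-4+2a_1, & t_3&=2P-4+2a_1+2a_2.
\end{align*}
Thus $s_i$ measures how often a bet by Player $i$ is called by K. Note that $0\leq t_i<2n$, with $t_i>0$ when $P>2$.

At most one of Player $i$'s frequencies occurs along any line of play, so her expected profit $E_i$ is an affine function of her own frequencies taken together. The coefficient of a frequency in $24E_i$ is found by summing over the six ways of dealing her opponents' cards.
\begin{itemize}
\item With A she wins the pot in any case, so only her opponents' bets and calls matter. Player~1 collects $2(c_2+d_3)$ by betting and $(2+c_3)b_2+2b_3$ by checking. Player~2 collects $(2-b_1)c_3+2d_1$ by betting and $(2+c_1)b_3$ by checking.
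\item With Q she wins nothing by checking. A bluff earns $2P-s_i$ from the two deals without A. It loses one unit whenever an opponent holds A and has not already bet, which costs $4-2\sum_{j<i}a_j$. The coefficient is therefore $t_i-s_i$.
\item With K, calling a bet by Player $j$ earns $nb_j$ from the deal in which the bettor has Q and the other opponent has J. It loses one unit whenever either of them has A, and these losses have the following weights.
\[
\begin{array}{lcccccc}
\toprule
 & c_2 & d_3 & c_3 & d_1 & c_1 & d_2\\
\midrule
\text{bettor has A} & 2a_1 & 2a_1 & (2-b_1)a_2 & 2a_2 & 2-b_2 & 2-b_1\\
\text{other opponent has A} & b_1 & 0 & (1-a_1)b_2 & 0 & (1-a_2)b_3 & 0\\
\bottomrule
\end{array}
\]
\end{itemize}
Up to a positive constant factor, the coefficient of each frequency $f$ is thus its \emph{gain} $G(f)$, where $G(b_i)=t_i-s_i$ and
\begin{equation}\label{eq_gains}
\begin{aligned}
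G(a_1)&=s_1-(2+c_3)x_2-2x_3, &\qquad G(a_2)&=s_2-c_3x_1-(2+c_1)x_3,\\
G(c_2)&=Px_1-na_1, & G(d_3)&=x_1-a_1,\\
G(c_3)&=(P+a_1)x_2-(n-x_1)a_2, & G(d_1)&=x_2-a_2,\\
G(c_1)&=(P+a_2)x_3-(n-x_2), & G(d_2)&=nx_3-(n-x_1).
\end{aligned}
\end{equation}
A profile is an equilibrium if and only if each of the eleven frequencies satisfies
\begin{equation}\label{eq_sign}
G(f)>0\implies f=1,\qquad G(f)<0\implies f=0.
\end{equation}

The gains of the two players who may call Player $i$ are increasing affine functions of $x_i$. We call their zeros the two \emph{thresholds} for $x_i$. By \eqref{eq_gains}, both thresholds are zero if $a_i=0$, and both lie in $(0,n/P]$ if $a_i>0$.

\subsection{Three properties of an equilibrium}
In this subsection we fix $P>2$ and an equilibrium.

\begin{lemma}\label{lem_between}
Each $x_i$ lies in the closed interval between its two thresholds. Also $s_i\geq t_i$, with equality if $a_i>0$.
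\end{lemma}
\begin{proof}
If $x_i$ were above both thresholds, we would have $s_i=2n>t_i$ and hence $x_i=0$. If it were below both, we would have $s_i=0<t_i$ and hence $x_i=n/2>n/P$. Each is a contradiction. It follows that $b_i<1$, so $s_i\geq t_i$. If $a_i>0$ it also follows that $b_i>0$, so $s_i\leq t_i$.
\end{proof}

We shall use three consequences:
\begin{gather}
a_1\leq x_1\leq na_1/P\leq 2a_1,\label{eq_x1}\\
x_1=a_1\quad\text{if $P<5$ or $a_1=0$},\label{eq_x1a}\\
x_3\text{ lies between }1-x_1/n\text{ and }1-x_2/n\quad\text{if $a_2=1$}.\label{eq_x3}
\end{gather}
For \eqref{eq_x1a}, note that $x_1>a_1$ forces $a_1>0$ and $d_3=1$, so that $n\leq s_1=2P-4$.

\begin{lemma}\label{lem_order}
If $a_2<1$, then $P<4$ and $a_1=0$.
\end{lemma}
\begin{proof}
Since $G(a_2)\leq0$ and $s_2\geq t_2$,
\begin{equation}\label{eq_check}
2P-4+2a_1\leq x_1+(2+c_1)x_3.
\end{equation}
As $x_1\leq2a_1$ and $x_3\leq n/P$, this gives $2P-4\leq3+3/P$. Hence $P<4$ and $x_1=a_1$.

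Suppose that $a_1>0$. Then $G(a_1)\geq0$ gives $2P-4\geq2x_2+2x_3$, and so, by \eqref{eq_check},
\begin{equation}\label{eq_key}
a_1+2x_2\leq c_1x_3.
\end{equation}
In particular $c_1>0$. Both thresholds for $x_2$ are at least $(1-a_1/2)a_2$, because
\[
\frac{n-a_1}{P+a_1}=1-\frac{2a_1-1}{P+a_1}\geq1-\frac{a_1}{2}.
\]
Therefore $a_2\leq2x_2$ and $a_2<a_1+x_2$. If $d_2=1$, then $nc_1=t_3-n$, and
\[
c_1x_3\leq\frac{P-5+2a_1+2a_2}{P}<a_1+a_2\leq a_1+2x_2.
\]
If $d_2<1$, then $x_3\leq1$, so $G(c_1)\geq0$ gives $P+a_2\geq n-x_2$, and
\[
c_1x_3\leq1\leq a_2+x_2<a_1+2x_2.
\]
Either way \eqref{eq_key} fails.
\end{proof}

\begin{lemma}\label{lem_ratio}
$x_2=a_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_between} we may assume that $a_2>0$, so that $s_2=t_2\in(0,2n)$.

Suppose that $x_2>a_2$. Then $d_1=1$ and $c_3<1$. From $s_2=t_2$, $G(c_3)\leq0$ and $x_1\geq a_1$,
\[
nc_3=P-5+2a_1,\qquad (P+a_1)(x_2-a_2)\leq(1-2a_1)a_2.
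\]
Thus $a_1<\frac12$ and $P>4$. Lemma~\ref{lem_order} gives $a_2=1$, and \eqref{eq_x3} gives $x_3\leq1$. Adding the two relations, we have $nc_3+(P+a_1)(x_2-1)\leq P-4$, so
\[
(2+c_3)x_2+2x_3\leq4+c_3+3(x_2-1)\leq P<2P-4\leq s_1.
\]
Then $G(a_1)>0$, which contradicts $a_1<\frac12$.

Suppose instead that $x_2<a_2$. Then $d_1=0$ and $c_3>0$, and
\[
n(1-c_3)=5-P-2a_1,\qquad (P+a_1)(a_2-x_2)\leq(2a_1-1)a_2.
\]
Here the first relation is $s_2=t_2$. It implies $x_1=a_1$ by \eqref{eq_x1a}, and the second is then $G(c_3)\geq0$. Thus $a_1>\frac12$. Lemma~\ref{lem_order} gives $a_2=1$, and \eqref{eq_x3} gives $x_3\geq1-1/n>\frac12$. Adding the two relations, we have $n(1-c_3)+(P+a_1)(1-x_2)\leq4-P$, so
\[
(2+c_3)x_2+2x_3>4-(1-c_3)-3(1-x_2)\geq4-2(4-P)=s_1.
\]
Then $G(a_1)<0$, which contradicts $a_1>\frac12$.
\end{proof}

So Player~1 opens the betting only if Player~2 never checks with A, and Player~2 bluffs just often enough to make Player~1 indifferent to calling with K.

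\subsection{The list of solutions}
Define five pot sizes as the positive roots of the following quadratics.
\[
\begin{array}{ccccc}
\toprule
P_3\approx3.212 & P_4\approx3.436 & P_6\approx3.898 & P_8\approx4.312 & P_9\approx4.408\\
\midrule
2P^2-3P-11 & 2P^2-6P-3 & 2P^2-6P-7 & 2P^2-7P-7 & 2P^2-7P-8\\
\bottomrule
\end{array}
\]
Also let $\alpha=\frac12\bigl(4-P^2+\sqrt{P^4-4P^3+4P^2+12P+12}\,\bigr)$, which is the larger root of
\[
F(a)=a^2+(P^2-4)a+n(P^2-4P+1).
\]

\begin{theorem}[Billingham \cite{Full}]
For $P=2$, the equilibria of the game of Section~\ref{sec_rules} are exactly the profiles in $[0,1]^{11}$ given by
\[
\textup{\textbf{Solution 1a:}}\quad a_1=b_1=a_2=b_2=c_1=d_2=0,\quad \max\{c_2+d_3,\,c_3+d_1\}\leq b_3\leq\tfrac23.
\]
For $P>2$, they are exactly the profiles in $[0,1]^{11}$ of the following two kinds.

\medskip\noindent\textup{\textbf{Solutions 1 to 5.}} The values of $P$, $a_2$, $c_1$ and $b_3$ are given by a row of
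\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ccccc}
\toprule
\textup{Solution} & \textup{Pot size} & a_2 & c_1 & b_3\\
\midrule
1 & 2<P\leq3 & 0 & 0 & 2/n\\
\mathrm{2a} & P=3 & 0<a_2\leq\frac12 & 0 & 2/n\\
2 & 3\leq P\leq P_4 & \frac12 & 2P-6 & 2/n\\
3 & P_3\leq P\leq P_4 & \alpha & (2P-4+2\alpha)/n & (2-2\alpha/n)/(P+\alpha)\\
4 & P_3\leq P\leq\frac72 & (5-P)/2 & 1 & 4(P-2)/(3n)\\
\mathrm{5a} & P=\frac72 & \frac34\leq a_2\leq1 & 1 & 2/n\\
5 & \frac72\leq P\leq4 & 1 & 1 & 2/n\\
\bottomrule
\end{array}
\]
and the other frequencies satisfy
\begin{gather*}
a_1=b_1=0,\quad b_2=\frac{2a_2}{n},\quad c_1+d_2=\frac{2P-4+2a_2}{n},\quad \frac{2P-4}{n}\leq c_2+d_3\leq b_2+b_3,\\
c_3=0,\ \ d_1=\frac{2P-4}{n}\ \text{ if }a_2>0,\qquad \frac{2P-4}{n}\leq c_3+d_1\leq\frac2n\ \text{ if }a_2=0.
\end{gather*}

\noindent\textup{\textbf{Solutions 6 to 10.}} The values of $P$, $a_1$, $c_3$ and $b_1$ are given by a row of
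\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ccccc}
\toprule
\textup{Solution} & \textup{Pot size} & a_1 & c_3 & b_1\\
\midrule
6 & P_6\leq P\leq4 & n(4-P) & 0 & 2a_1/n\\
7 & P_6\leq P\leq P_9 & \frac12 & 2P-8+1/n & 2a_1/n\\
8 & P_8\leq P\leq P_9 & n(9-2P)/2 & 1 & 2a_1/n\\
9 & P_8\leq P\leq5 & 1 & 1 & 2/n\\
\mathrm{10a} & P=5 & 1 & 1 & \frac13\leq b_1\leq\frac25\\
10 & P\geq5 & 1 & 1 & 2/P\\
\bottomrule
\end{array}
\]
and the other frequencies satisfy
\begin{gather*}
a_2=1,\quad b_2=\frac2n,\quad b_3=\frac{2(n-a_1)}{n^2},\quad c_2=\max\Bigl\{0,\frac{P-5}{n}\Bigr\},\quad d_3=\min\Bigl\{1,\frac{2P-4}{n}\Bigr\},\\
c_3+d_1=\frac{2P-4+2a_1}{n},\qquad c_1+d_2=\frac{2P-2+2a_1}{n},
\end{gather*}
with $c_1=1$ if $b_1<b_2$, and $d_2=1$ if $b_1>b_2$.
\end{theorem}

The proof has three cases. In each we account for all eleven conditions \eqref{eq_sign}, so that necessity and sufficiency are proved together.

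\subsection{Case 1: $P=2$}
If $a_i=0$ then $b_i=0$, since $b_i>0$ would give $s_i=2n>t_i$. If $a_i>0$ then $s_i\leq t_i$, since either $b_i>0$, or $x_i=0$ is below both thresholds and $s_i=0$.

Suppose that $a_i>0$ for some $i\leq2$, and take the least such $i$. Then $s_i=t_i=0$, and $G(a_i)\geq0$ forces $b_3=0$. But then $s_3=0<t_3$, which forces $b_3=1$. Hence $a_1=b_1=a_2=b_2=0$, and $s_3=t_3=0$. With these values, the conditions \eqref{eq_sign} reduce to $x_3\leq1$, $s_1\leq2x_3$ and $s_2\leq2x_3$. This is Solution~1a.

\subsection{Case 2: $P>2$ and $a_1=0$}
Write $a=a_2$ and $x=x_3$. The lemmas give $x_1=0$, $x_2=a$ and
\begin{equation}\label{eq_sum}
n(c_1+d_2)=2P-4+2a.
\end{equation}
With these values the gains of $c_2$, $d_3$, $d_1$ and $b_3$ vanish, and $G(c_3)=-a$. The condition on $c_3$ is therefore $ac_3=0$, and those on $a_1$ and $b_1$ are
\begin{equation}\label{eq_deter}
2P-4\leq s_1\leq2(a+x).
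\end{equation}
If $a>0$, the condition on $b_2$ is $s_2=2P-4$. If $a=0$, the conditions on $a_2$ and $b_2$ allow any $s_2$ with $2P-4\leq s_2\leq(2+c_1)x$. In finding the possible values of $(a,x,c_1,d_2)$ we may therefore take $s_2=2P-4$ in both cases. The three gains left to consider are
\[
G(a_2)=2P-4-(2+c_1)x,\qquad G(c_1)=(P+a)x-(n-a),\qquad G(d_2)=n(x-1).
\]

\emph{Suppose that $x>1$.} Then $d_2=1$, so $c_1<1$, and $G(c_1)\leq0$ gives $a<\frac12$. By Lemma~\ref{lem_order}, $P<4$. The right side of \eqref{eq_sum} is then less than $n$, which is impossible.

\emph{Suppose that $x=1$.} Then $G(c_1)=2a-1$ and $G(a_2)=2P-6-c_1$, while $d_2$ is determined by \eqref{eq_sum} and need only lie in $[0,1]$.
\begin{itemize}
\item If $a<\frac12$, then $c_1=0$, and either $a=0$ and $P\leq3$, or $P=3$ (Solutions 1 and 2a).
\item If $a=\frac12$, then $c_1=2P-6$ and $nd_2=3+6P-2P^2$. These are nonnegative exactly when $3\leq P\leq P_4$ (Solution 2).
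\item If $a>\frac12$, then $c_1=1$, and either $a=1$ and $P\geq\frac72$, or $P=\frac72$. In the latter case $nd_2=P-5+2a\geq0$ requires $a\geq\frac34$ (Solutions 5 and 5a).
\end{itemize}
Condition \eqref{eq_deter} can be met exactly when $P\leq3+a$, and the only effect of this is to end Solution~5 at $P=4$. In the resulting ranges none of $c_1$, $d_1$ and $d_2$ exceeds one.

\emph{Suppose that $x<1$.} Then $d_2=0$ and $nc_1=2P-4+2a>0$. The bound $c_1\leq1$ reads $a\leq\bar a$, where $\bar a=(5-P)/2$, and $G(c_1)\geq0$ forces $a>\frac12$. Hence $G(a_2)\geq0$, and these two inequalities on the gains are
\begin{equation}\label{eq_squeeze}
\frac{n-a}{P+a}\leq x\leq\frac{n(P-2)}{2P-1+a}.
\end{equation}
The upper bound minus the lower bound is $F(a)/\{(P+a)(2P-1+a)\}$. Now $F$ is increasing for $a\geq0$, and
\[
4F(\tfrac12)=(2P+1)(2P^2-6P-3),\qquad 4F(\bar a)=n(2P^2-3P-11).
\]
Thus $0\leq F(a)\leq F(\bar a)$ gives $P\geq P_3>3$, and so $a\leq\bar a<1$. It follows that $G(a_2)=0$, so $x$ equals its upper bound in \eqref{eq_squeeze} and $G(c_1)$ has the sign of $F(a)$.
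\begin{itemize}
\item If $c_1=1$, then $a=\bar a$ and $x=(2P-4)/3$. The requirements $F(\bar a)\geq0$ and $x<1$ are $P_3\leq P<\frac72$ (Solution 4).
\item If $c_1<1$, then $F(a)=0$, so $a=\alpha$ and $x=(n-\alpha)/(P+\alpha)$. The requirements $x<1$ and $c_1<1$ are $\frac12<\alpha<\bar a$, that is, $P_3<P<P_4$ (Solution 3).
\end{itemize}
In both, $d_1<1$, and \eqref{eq_deter} can be met because $2P-4=(2+c_1)x<2x+2a$.

The endpoints in the table that are missing from these ranges are points where two solutions meet: 2a meets 2 at $a=\frac12$, 3 meets 4 at $P_3$ and 2 at $P_4$, and 4 meets 5a at $P=\frac72$.

\subsection{Case 3: $P>2$ and $a_1>0$}
The lemmas give $a_2=x_2=1$ and $s_i=t_i$ for all $i$. With these values the gains of $b_1$, $b_2$, $b_3$ and $d_1$ vanish. We take the other seven conditions in turn.

\emph{The conditions on $c_2$ and $d_3$.} If $c_2>0$, then $x_1\geq na_1/P>a_1$ and $d_3=1$. Together with $s_1=2P-4$, this gives the stated values of $c_2$ and $d_3$. Their conditions then say that $x_1=a_1$ if $P<5$, that $a_1\leq x_1\leq na_1/P$ if $P=5$, and that $x_1=na_1/P$ if $P>5$.

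\emph{The conditions on $c_1$ and $d_2$.} From $G(a_1)\geq0$ we have $P\geq3$, so $n<s_3<2n$. Thus $c_1$ and $d_2$ are both positive and are not both one. Their gains, $nx_3-(n-1)$ and $nx_3-(n-x_1)$, are therefore nonnegative, and the smaller is zero. The conditions say that $x_3=1-\min\{x_1,1\}/n$, with $c_1=1$ if $x_1<1$ and $d_2=1$ if $x_1>1$.

\emph{The conditions on $a_1$ and $c_3$.} If $P<5$ then $x_1=a_1$. If $P\geq5$ then $G(a_1)\geq6-3-2>0$, so $a_1=1\leq x_1$. In either case $x_3=1-a_1/n$, the gain $G(c_3)=a_1+x_1-1$ has the sign of $2a_1-1$, and
\[
G(a_1)=2P-8+\frac{2a_1}{n}-c_3.
\]
This must vanish unless $a_1=1$, which leaves four possibilities.
\begin{itemize}
\item If $0<a_1<\frac12$, then $c_3=0$ and $a_1=n(4-P)$. This lies in the assumed range exactly when $P_6<P<4$ (Solution 6).
\item If $a_1=\frac12$, then $c_3=2P-8+1/n$. This lies in $[0,1]$ exactly when $P_6\leq P\leq P_9$ (Solution 7).
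\item If $\frac12<a_1<1$, then $c_3=1$ and $a_1=n(9-2P)/2$. This lies in the assumed range exactly when $P_8<P<P_9$ (Solution 8).
\item If $a_1=1$, then $c_3=1$, and $G(a_1)\geq0$ exactly when $P\geq P_8$ (Solutions 9, 10a and 10).
\end{itemize}

\emph{The condition on $a_2$.} This holds in all four, because $x_1\leq2a_1$, $x_3\leq1$ and $P\geq P_6$ give $G(a_2)\geq2P-7>0$.

It remains to see that $d_1=t_2/n-c_3$ lies in $[0,1]$. If $a_1=1$, then $nd_1=P-3$. Otherwise $nd_1=4+8P-2P^2$, which decreases on $[P_6,P_9]$ from $2P_6-3<P_6+1$ to $P_9-4>0$. The missing endpoints are again points where two solutions meet: 6 meets 7 at $P_6$ and 5 at $P=4$, and 8 meets 9 at $P_8$ and 7 at $P_9$. This proves the theorem. \qed

\medskip
The coexistence of equilibria can now be read from the tables. The pair $(a_1,a_2)$ takes exactly three equilibrium values when $P_3<P<P_4$ (Solutions 2, 3 and 4), when $P_6<P<4$ (Solutions 5, 6 and 7) and when $P_8<P<P_9$ (Solutions 7, 8 and 9). It takes two values at each endpoint of these intervals, a continuum of values at $P=3$ and $P=\frac72$, and one value for every other $P\geq2$.

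\section{The differential equation model of repeated play}\label{sec_ode}
In \cite{Full}, repeated play is modelled by letting each frequency evolve according to
\begin{equation}\label{eq_ode}
\frac{df}{dt}=k_f\,f(1-f)\,G(f),
\end{equation}
with constants $k_f>0$. Numerical computation there, for one choice of the constants, shows no equilibrium to be asymptotically stable. This can be proved by the classical volume argument for replicator dynamics; see \cite{EA,Weibull}.

\begin{proposition}
For $P\geq2$ and any positive constants $k_f$, no equilibrium of the game is an asymptotically stable rest point of \eqref{eq_ode} on $[0,1]^{11}$.
\end{proposition}
\begin{proof}
For $P=2$ the equilibria form a convex set with more than one point, so none is an isolated rest point. For $P>2$, Lemma~\ref{lem_between} gives $0<b_3<1$. Each equilibrium therefore lies in the relative interior of a face of the cube of positive dimension, and this relative interior is invariant. In the coordinates $y_f=\log\{f/(1-f)\}$ for the frequencies that vary on the face, the equations are $dy_f/dt=k_fG(f)$. Since $G(f)$ does not involve $f$, this vector field has zero divergence, and its flow preserves volume by Liouville's theorem. An asymptotically stable point would attract a small closed ball uniformly and so shrink its volume to zero.
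\end{proof}

\section{Conclusions}\label{sec_conc}
We have derived all equilibria of Billingham's eleven frequency game, for every $P\geq2$, without a computer. Lemma~\ref{lem_order} shows that at most one of $a_1$ and $a_2$ lies strictly between zero and one, and Lemma~\ref{lem_ratio} eliminates $b_2$. For fixed $P$, each equation that then has to be solved is linear, apart from the quadratic $F(a)=0$.

The proof also explains why the value betting frequency $\frac12$ persists over a range of pot sizes in Solutions 2 and 7. It is the frequency at which the two thresholds for the next player's bluffs coincide, so that both of that player's opponents can be indifferent to calling with K. We have not studied the periodic and chaotic behaviour observed numerically in \cite{Full}, nor the unsimplified game, in which J may also bluff.

\begin{thebibliography}{9}
\bibitem{Full} J. Billingham. Full street simplified three player Kuhn poker, 2017, arXiv:1707.01392.
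\bibitem{Third} J. Billingham. Simplified three player Kuhn poker, 2017, arXiv:1704.08124.
\bibitem{Ncards} J. Billingham. Equilibrium solutions of three player Kuhn poker with $N>3$ cards: A new numerical method using regularization and arc-length continuation, 2018, arXiv:1802.04670.
\bibitem{EA} I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. \emph{Journal of Mathematical Biology}, 18:123--133, 1983.
\bibitem{Ganz1} S. Ganzfried. Quadratic programming approach for Nash equilibrium computation in multiplayer imperfect-information games. \emph{Games}, 17(1):9, 2026, arXiv:2509.25618.
\bibitem{Ganz2} S. Ganzfried. Variable bound tightening for Nash equilibrium computation in multiplayer imperfect-information games, 2026, arXiv:2606.25997.
\bibitem{NS} J. F. Nash and L. S. Shapley. A simple three-person poker game. In \emph{Contributions to the Theory of Games, Volume I}, pages 105--116. Princeton University Press, 1950.
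\bibitem{SGS} D. Szafron, R. Gibson and N. Sturtevant. A parameterized family of equilibrium profiles for three-player Kuhn poker. In \emph{Proceedings of AAMAS 2013}, pages 247--254, 2013.
\bibitem{Weibull} J. W. Weibull. \emph{Evolutionary Game Theory}. MIT Press, 1995.
\end{thebibliography}

\end{document}
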